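# Adaptation in Convex Transformation Models and a Converse to Stone's Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X=\gamma_\theta\varepsilon$, where the transformations $\gamma_\theta$, $\theta\in\mathbb R^d$, are known and the density $f$ of $\varepsilon$ is an unknown member of a convex class $\mathcal F$. The model is adaptive if one sequence of estimators of $\theta$ is asymptotically normal, at every $\theta$ and $f$, with the inverse Fisher information as covariance. Assuming continuous differentiability in quadratic mean and nonsingular information, we prove that this happens if and only if $\theta$ can be estimated consistently and some Markov kernel preserves every $f$ and annihilates every score function.

We apply this to location, for a convex class of densities with finite Fisher information that is closed under dilations and rotations. Adaptation, even about an arbitrary centre, is then possible if and only if the densities share a two-piece symmetry ($d=1$), share a nontrivial rotational symmetry ($d=2$), or are centrally symmetric ($d\ge3$). A similar classification is given for linear regression.

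## 1. Introduction

Let $f$ be an absolutely continuous density on the line with quantile function $Q$, and put
$$J(y)=\frac{f'(Q(y))}{f(Q(y))},\qquad I(f)=\int_0^1J^2(y)\,dy. \tag{1.1}$$
Then $-J$ is the score function of $f$, and $I(f)$, which we take to be finite, is its Fisher information. Csörgő and Révész (1986) estimated both by nearest neighbour methods, and named adaptive estimation as a principal use of such estimators. In that problem the observations have density $f(x-\theta)$, where $f$ is only known to lie in a class $\mathcal F$. One asks for estimators $T_n$ such that
$$\sqrt n\,(T_n-\theta)\Rightarrow N(0,I(f)^{-1})\quad\text{for all }\theta\text{ and all }f\in\mathcal F. \tag{1.2}$$
Stein (1956) argued that this should be possible for symmetric densities, and Beran (1974) and Stone (1975) proved it. The estimator of Csörgő and Révész, however, makes no use of symmetry. It is natural to ask what else could take the place of symmetry in (1.2).

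Stein's necessary condition is that the score be orthogonal to all perturbations of $f$ within $\mathcal F$. Bickel (1982) showed that in convex models it is also sufficient, given a $\sqrt n$-consistent estimator of $\theta$ and a suitable estimator of the score (cf. also Schick, 1986; Klaassen, 1987; and, for the history, van der Vaart and Wellner, 2021). The condition can be checked in a given model. But it is a nonlinear identity over all of $\mathcal F$, and it does not say which classes satisfy it. Recent finite-sample work on (1.2) continues to assume symmetry (cf. Gupta, Lee and Price, 2023; Wang and Gao, 2026). Our purpose is to solve Stein's identity for convex classes.

We consider transformation models $X=\gamma_\theta\varepsilon$, and write $\psi_{\theta,f}$ for the score for $\theta$, expressed as a function of $\varepsilon$. For a Markov kernel $K$ put $K\phi(x)=\int\phi(y)K(x,dy)$. We call $K$ a *symmetrization* if
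$$\int (K\phi)\,f=\int\phi\,f,\qquad \int(K\phi)\,\psi_{\theta,f}\,f=0 \tag{1.3}$$
for all bounded Borel $\phi$, all $\theta$ and all $f\in\mathcal F$. The classical examples are a random change of sign in the symmetric location model and a random reassignment of labels in the two-sample model.

For convex $\mathcal F$, and under the smoothness conditions of Section 2, we prove (cf. Theorem 4.1) that
$$\text{the model is adaptive}\iff\begin{cases}\theta\text{ has a consistent estimator, and}\\ \text{there is a symmetrization.}\end{cases} \tag{1.4}$$
It follows that every such adaptive model has efficient conditional tests which keep their level at every sample size (cf. Consequence 4.1). A version of the necessity part holds in all smooth convex models (cf. Theorem 3.1).

From this we obtain a converse to Stone's theorem (cf. Theorem 5.1). Let $\mathcal F$ be a convex class of densities on $\mathbb R^d$ with finite Fisher information, closed under dilations and rotations. Then (1.2) can be achieved if and only if all $f\in\mathcal F$ satisfy
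$$\begin{array}{ll} f(-cx)=f(x),\ x>0,\text{ with a common }c>0,&\text{if }d=1,\\ f\text{ is invariant under rotation by }2\pi/m,\text{ with a common integer }m\ge2,&\text{if }d=2,\\ f(-x)=f(x),&\text{if }d\ge3.\end{array} \tag{1.5}$$
This remains true when $\theta$ in (1.2) is replaced by $\theta+c_n(f)$ with arbitrary constants $c_n(f)$. Thus nothing is gained by redefining the centre of an asymmetric density. If $\mathcal F$ is closed under all nonsingular linear maps, only central symmetry is left, in every dimension. Theorem 5.2 is the corresponding result for linear regression.

## 2. Preliminaries on Convex Models

Let $\nu$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. Integrals are taken with respect to $\nu$, and $0/0=0$. The observations $X_1,X_2,\dots$ are i.i.d. with density $p_{\theta,f}$, where $\theta\in\mathbb R^d$ and $f\in\mathcal F$. We use two groups of conditions. The first defines a smooth convex model:

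(a.i) $\mathcal F$ is a convex set and $f\mapsto p_{\theta,f}$ is affine;

(a.ii) $\theta\mapsto\sqrt{p_{\theta,f}}$ is continuously differentiable in $L^2(\nu)$ for each $f$;

(a.iii) $I(\theta,f)=\int\dot p_{\theta,f}\dot p_{\theta,f}^{T}/p_{\theta,f}$ is nonsingular.

A dot denotes the derivative in $\theta$. By (a.ii), $p_{\theta,f}$ is continuously differentiable in $L^1(\nu)$. By nonnegativity, the derivatives of $p_{\theta,f}$ and of its square root vanish a.e. where $p_{\theta,f}=0$. The model is *adaptive* if there are estimators $T_n$ with
$$\sqrt n(T_n-\theta)\Rightarrow N(0,I(\theta,f)^{-1})\quad\text{for all }\theta,f. \tag{2.1}$$
No uniformity, regularity or equivariance is required of $T_n$.

The second group defines a transformation model:

(b.i) $\mathcal F$ consists of densities, and $p_{\theta,f}$ is the density of $\gamma_\theta\varepsilon$ when $\varepsilon$ has density $f$. The $\gamma_\theta$ are Borel bijections which, together with their inverses, preserve null sets, and $(\theta,x)\mapsto\gamma_\theta^{-1}x$ is Borel.

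(b.ii) The unitary operators $U_\theta w=(w\circ\gamma_\theta^{-1})\,(d(\nu\circ\gamma_\theta^{-1})/d\nu)^{1/2}$ are strongly continuous in $\theta$, and $(t,\theta)\mapsto s_{t,\theta}=U_t^{-1}U_\theta\sqrt f$ is continuously differentiable in $L^2(\nu)$ for each $f$.

Here $s_{t,\theta}^2$ is the density of the residual $\gamma_t^{-1}X$. Put $\psi_{\theta,f}=(\dot p_{\theta,f}/p_{\theta,f})\circ\gamma_\theta$. Since $s_{\theta,\theta}=\sqrt f$ for all $\theta$, we have in $L^2(\nu)$
$$s_{t,\theta}=\sqrt f+\tfrac12\sqrt f\,\psi_{\theta,f}\cdot(\theta-t)+o(|t-\theta|),\qquad t\to\theta. \tag{2.2}$$

*Remark 2.1.* Let $\mathcal D$ be the set of densities on $\mathbb R^d$ with finite Fisher information, that is, with $\sqrt f$ in the Sobolev space $H^1$. For $\gamma_\theta x=x+\theta$, conditions (a) and (b) hold for every convex $\mathcal F\subset\mathcal D$, and $\psi_{\theta,f}=\psi_f=-\nabla f/f$. The matrix $I(f)$ is nonsingular because a density cannot be constant in any direction.

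We also need the usual construction of a minimal sufficient statistic. Given a class $\mathcal P$ of densities, choose an $L^1$-dense sequence $p_1,p_2,\dots$ in $\mathcal P$, and put
$$\lambda=\sum_i2^{-i}p_i,\qquad D=\{\lambda>0\},\qquad S=(p_i/\lambda)_{i\ge1}. \tag{2.3}$$

**Lemma A** (cf. Halmos and Savage, 1949; Bahadur, 1954). *Every $p\in\mathcal P$ is a.e. the product of $\lambda$ and a Borel function of $S$. Up to null sets, $D$ is the smallest set carrying all members of $\mathcal P$, and on $D$ the statistic $S$ generates the same $\sigma$-field as the ratios $p/(p+q)$, $p,q\in\mathcal P$.*

In a transformation model we take $\mathcal P=\mathcal F$ and let $K_0(x,\cdot)$ be the conditional distribution, under $\lambda$, given $S=S(x)$. Then $K_0\phi$ is a version of $E_f(\phi\mid S)$ for every $f\in\mathcal F$. In particular $K_0$ satisfies the first equation in (1.3).

## 3. Necessity of a Symmetrization

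We begin with an information inequality that needs only pointwise convergence in law and allows an arbitrary centring.

**Lemma 3.1.** *Let $q_\xi$ be densities indexed by an open set $\Xi$ of a Euclidean space. Assume that $\xi\mapsto q_\xi$ is continuously differentiable in $L^1$, and that $N_\xi(h)^2=\int(Dq_\xi\,h)^2/q_\xi$ is finite and continuous in $(\xi,h)$. Let $V_n$ be real statistics such that*
$$\sqrt n\,(V_n-b_n(\xi))\Rightarrow N(0,\sigma^2(\xi))\quad\text{under every }\xi,$$
*where $\sigma$ is positive and continuous. Then every nonempty open subset of $\Xi$ contains an open cube, with centre $\xi_0$ say, on which a subsequence of $b_n-b_n(\xi_0)$ converges pointwise to a Lipschitz function $b$. Wherever $b$ is differentiable,*
$$|Db(\xi)h|\le\sigma(\xi)N_\xi(h). \tag{3.1}$$

*Proof.* For $r\ge1$ put $\rho_r(z)=r\arctan(z/r)$. Let $m_{n,r}(\xi)$ be the unique root $m$ of
$$E_\xi\,\rho_r(\sqrt n(V_n-m))=0,$$
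and put $Z_{n,r}=\sqrt n(V_n-m_{n,r}(\xi))$. The left side of this equation is continuously differentiable in $(\xi,m)$. At the root, its derivative in $m$ is $-\sqrt n\,E_\xi\rho_r'(Z_{n,r})<0$. By the Cauchy–Schwarz inequality, its derivative in the direction $h$ has modulus at most $\sqrt n\,N_\xi(h)(E_\xi\rho_r^2(Z_{n,r}))^{1/2}$. Hence $m_{n,r}$ is continuously differentiable and
$$|Dm_{n,r}(\xi)h|\le\kappa_{n,r}(\xi)N_\xi(h),\qquad \kappa_{n,r}(\xi)=\frac{(E_\xi\rho_r^2(Z_{n,r}))^{1/2}}{E_\xi\rho_r'(Z_{n,r})}. \tag{3.2}$$
Since $\rho_r$ is bounded, odd and strictly increasing, $\sqrt n(m_{n,r}-b_n)\to0$ at every $\xi$. Therefore $\kappa_{n,r}(\xi)$ tends to $\kappa_r(\xi)$, the same expression formed with a $N(0,\sigma^2(\xi))$ variable. The function $\kappa_r$ is continuous, and $\kappa_r\to\sigma$ as $r\to\infty$.

The sets
$$C_L=\{\xi:\ P_\xi(|Z_{n,1}|\le L)\ge0.9\text{ for all }n\ge L\},\qquad L=1,2,\dots,$$
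are closed in $\Xi$ and cover it. By Baire's theorem, the given open set contains a closed cube lying in one $C_L$.

Consider $\xi$ in this cube and $n\ge L$. Then $E_\xi\rho_r(Z_{n,1}-L-r)\le-0.9\,\pi r/4+0.1\,\pi r/2<0$, and similarly $E_\xi\rho_r(Z_{n,1}+L+r)>0$. Thus $\sqrt n|m_{n,r}-m_{n,1}|\le L+r$, and so $E_\xi\rho_r'(Z_{n,r})\ge0.9\,\rho_r'(2L+r)$. For each $r$, therefore, $\kappa_{n,r}$ is bounded on the cube uniformly in $n\ge L$.

By (3.2) and the Arzelà–Ascoli theorem, a subsequence of $m_{n,1}-m_{n,1}(\xi_0)$ converges on the cube to a Lipschitz function $b$. Along this subsequence, $b_n-b_n(\xi_0)$ and each $m_{n,r}-m_{n,r}(\xi_0)$ have the same pointwise limit. Integrating (3.2) and using dominated convergence, we get
$$|b(\xi+h)-b(\xi)|\le\int_0^1\kappa_r(\xi+sh)N_{\xi+sh}(h)\,ds.$$
Hence $|Db(\xi)h|\le\kappa_r(\xi)N_\xi(h)$ at points of differentiability. Now let $r\to\infty$. ∎

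For $f_0,\dots,f_m\in\mathcal F$ and $t$ in the open simplex, write $f_t=\sum t_if_i$. For $\sum\tau_i=0$ define
$$\omega_{\theta,t}(\tau)=I(\theta,f_t)^{-1}\int\frac{\dot p_{\theta,f_t}}{p_{\theta,f_t}}\sum_i\tau_i\,p_{\theta,f_i}. \tag{3.3}$$

**Lemma 3.2.** *Assume (a). Then $\omega$ is continuous in $(\theta,t)$. Suppose that for some estimators $T_n$ and constants $c_n(f)\in\mathbb R^d$,*
$$\sqrt n\,(T_n-\theta-c_n(f))\Rightarrow N(0,I(\theta,f)^{-1})\quad\text{for all }\theta,f. \tag{3.4}$$
*Let $a\in\mathbb R^d$, $a\ne0$. Then every nonempty open set of points $(\theta,t)$ contains a cube on which $a\cdot\omega_{\theta,t}=Dc(t)$ a.e., for some Lipschitz function $c$. If $c_n\equiv0$, then $c=0$.*

*Proof.* Take $\xi=(\theta,t)$ and $q_\xi=p_{\theta,f_t}$, and put $s_i=\sqrt{p_{\theta,f_i}}$. Locally in $(t,h)$, the integrand of $N_\xi(h)^2$ is at most $C\sum(s_i^2+|\dot s_i|^2)$, and this bound is continuous in $L^1$. Every convergent sequence of points $(\xi,h)$ has a subsequence along which the $s_i$ and $\dot s_i$ converge a.e. The integrand then converges a.e. as well, since the bound tends to zero wherever the limiting density vanishes. So $N$ is continuous, and by polarization so are $I$ and $\omega$.

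Apply Lemma 3.1 with $V_n=a\cdot T_n$ and $\sigma^2=a^TI^{-1}a$. The limit has the form $b=a\cdot(\theta-\theta_0)+c(t)$. At a point where $c$ is differentiable, (3.1) with $h=(I^{-1}a,s\tau)$ gives
$$(\sigma^2+s\,Dc(t)\tau)^2\le\sigma^2\bigl(\sigma^2+2s\,a\cdot\omega_{\theta,t}(\tau)+O(s^2)\bigr)$$
for all real $s$. The terms linear in $s$ must agree. ∎

In an adaptive model, then, $\omega$ vanishes on a dense set and hence everywhere. Take $m=1$ and use $\int\dot p=0$. This yields Stein's condition in the form
$$\int\frac{\dot p_{\theta,h}}{p_{\theta,h}}\,p_{\theta,g}=0\quad\text{whenever }h=(1-t)f+tg,\quad f,g\in\mathcal F,\quad 0<t<1,\quad\theta\in\mathbb R^d. \tag{3.5}$$
This says that the score is orthogonal to *linear* functions of the likelihood ratios. The next lemma, which is the main step, passes to *all* functions of them.

**Lemma 3.3.** *Assume (a) and (3.5). Fix $\theta$ and $f_1,\dots,f_m\in\mathcal F$, $m\ge2$, and put*
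$$p_i=p_{\theta,f_i},\qquad p=\sum p_i,\qquad u_i=p_i/p,\qquad v_i=\dot p_i-u_i\dot p.$$
*Then for every bounded Borel function $\Phi$ and every $j$,*
$$\int\Phi(u)\,v_j=0. \tag{3.6}$$
*If (b) also holds, then*
$$\int\Phi(u)\,\dot p_j=0. \tag{3.7}$$

*Proof.* We treat one coordinate of $\theta$ at a time. For $\max|a_i|<1$, the function $\sum(1+a_i)p_i=p(1+a\cdot u)$ is a multiple of a mixture with all weights positive. Its score is
$$\frac{\dot p}{p}+\frac{a\cdot v}{p(1+a\cdot u)}.$$
By (3.5), this integrates to zero against $p_j=pu_j$. Subtracting the case $a=0$, we obtain
$$\int u_j\,\frac{a\cdot v}{1+a\cdot u}=0.$$
Replace $a$ by $sa$ and expand in powers of $s$. This gives $\int u_j(a\cdot u)^k(a\cdot v)=0$ for all $a\in\mathbb R^m$ and $k\ge0$.

For a polynomial $P$ put $\delta P=\sum_i\partial_iP(u)\,v_i$. Powers of linear forms span the polynomials, and $\sum u_j=1$ where $p>0$. Hence
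$$\int u_j\,\delta P=0\quad\text{and}\quad\int\delta P=0\qquad\text{for every }P. \tag{3.8}$$
By the product rule, $P(u)v_j=\delta(u_jP)-u_j\,\delta P$. So (3.6) holds for polynomials. Since $u$ is bounded, it holds for all $\Phi$.

Now assume (b). On the nonnegative orthant define $H(y)=(\sum y_i)P(y/\sum y_i)$, with $H(0)=0$. Extend $H$ to a positively homogeneous function on $\mathbb R^m$ that is smooth away from the origin, and hence Lipschitz. By homogeneity and a change of variables,
$$\int H(p_{\theta,f_1},\dots,p_{\theta,f_m})=\int H(f_1,\dots,f_m),$$
which does not depend on $\theta$. We may differentiate under the integral, because $H$ is Lipschitz, the $p_i$ are differentiable in $L^1$, and all $\dot p_i$ vanish where $p=0$. The result is $\int(P(u)\dot p+\delta P)=0$.

By (3.8), $\int P(u)\dot p=0$ for every $P$. Therefore $\int\Phi(u)u_j\dot p=0$ for every $\Phi$. Adding (3.6) gives (3.7). ∎

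Combining these lemmas, we obtain the structure of the scores.

**Theorem 3.1.** *Assume (a). Let $S_\theta$ be the statistic (2.3) for the class $\{p_{\theta,f}:f\in\mathcal F\}$. Condition (3.5), which holds in every adaptive model, is equivalent to the following: for each $\theta$ there is a function $w_\theta$, not depending on $f$, such that*
$$E_{\theta,f}\bigl(\dot p_{\theta,f}/p_{\theta,f}\mid S_\theta\bigr)=w_\theta(S_\theta)\quad\text{a.s., for every }f\in\mathcal F. \tag{3.9}$$
*If (b) and (3.5) hold, then one may take $w_\theta=0$, and $K_0$ is a symmetrization.*

*Proof.* Assume (3.5). Fix $\theta$, write $S=S_\theta$, and let $p_1,p_2,\dots$ be the sequence in (2.3). Let $q=p_{\theta,f}$ and $r=p_{\theta,g}$, and apply Lemma 3.3 to $q,r,p_1,\dots,p_m$. With $\lambda_m=\sum_{i\le m}2^{-i}p_i$, the ratios $p_i/\lambda_m$ for $i\le m$ are Borel functions of $u$. So are the coefficients in
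$$\frac{r\dot q-q\dot r}{q+r}=\frac r{q+r}\,v_q-\frac q{q+r}\,v_r.$$
Hence, for bounded continuous $\Phi$ and $k\le m$,
$$\int\Phi(p_1/\lambda_m,\dots,p_k/\lambda_m)\,\frac{r\dot q-q\dot r}{q+r}=0. \tag{3.10}$$
Let $m\to\infty$. By dominated convergence and the monotone class theorem, the first factor may be replaced by any bounded Borel function $\Phi(S)$.

Put $w_q(S)=E_q(\dot q/q\mid S)$. Since $r/(q+r)$ and $q/(q+r)$ are functions of $S$, we get
$$\int\Phi(S)\,\frac{qr}{q+r}\,(w_q(S)-w_r(S))=0.$$
Thus $w_q(S)=w_r(S)$ a.e. on $\{qr>0\}$. Define $w_\theta(S)=w_{p_i}(S)$, where $i$ is the index of the first positive coordinate of $S$. Then (3.9) holds.

Conversely, assume (3.9). In (3.5), the ratio $p_{\theta,g}/p_{\theta,h}$ is a bounded function of $S$. So the integral there equals $E_{\theta,g}w_\theta(S)=\int\dot p_{\theta,g}=0$.

Under (b) and (3.5), equation (3.7) allows us to use $\dot q$ as the second factor in (3.10). Hence $w_q=0$. We may take $p_i=p_{\theta,f_i}$ with $(f_i)$ dense in $\mathcal F$, and then $S_\theta\circ\gamma_\theta$ is the statistic (2.3) for $\mathcal F$. So $\psi_{\theta,f}$ has conditional mean zero given that statistic. This is the second equation in (1.3) for $K_0$. ∎

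*Remark 3.1.* Without (b), $w_\theta$ need not vanish. An example is $p_{\theta,f}(x_1,x_2)=q_\theta(x_1)f(x_2\mid x_1)$ on the plane, with $f$ unrestricted. There $w_\theta$ is the whole score.

## 4. Sufficiency of a Symmetrization

In the next three lemmas we assume (a) and (b), that $K$ is a symmetrization, and that $\theta$ has a consistent estimator.

Let $\phi_1,\phi_2,\dots$ enumerate the simple functions with values in $\mathbb Q^d$ over a countable algebra that generates the Borel sets. They are dense in $L^2(f;\mathbb R^d)$ for every $f$. Put $\chi_k=\phi_k-K\phi_k$. Our estimators will use only these functions and the consistent estimator.

In the proofs we fix $\theta$ and $f$ and drop them from $\psi$ and $I$. We write $\|\cdot\|_f$ for the norm of $L^2(f)$, and $\varepsilon_i=\gamma_\theta^{-1}X_i$.

**Lemma 4.1.** *For every $d\times d$ matrix $B$, the function $B\psi$ lies in the $L^2(f)$-closure of $\{\chi_k\}$.*

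*Proof.* By Jensen's inequality and (1.3), $K$ is a contraction of $L^2(f)$. Let $h$ be orthogonal to the range of $1-K$. Then $\langle h,Kh\rangle=\|h\|_f^2$, so $Kh=h$. By (1.3), $h$ is orthogonal to each component of $\psi$. These components therefore lie in the closure of the range of $1-K$. ∎

Put $A_k=\int\chi_k\psi^Tf$ and $M_k(t)=E\chi_k(\gamma_t^{-1}X)=\int\chi_ks_{t,\theta}^2$. The function $M_k$ is continuously differentiable, and $M_k(\theta)=0$ by (1.3). Write
$$s_{t,\theta}^2-f=2\sqrt f\,(s_{t,\theta}-\sqrt f)+(s_{t,\theta}-\sqrt f)^2.$$
Then (2.2) gives, uniformly in $k$,
$$|M_k(t)-A_k(\theta-t)|\le o(|t-\theta|)\,\|\chi_k\|_f+O(|t-\theta|^2)\,\|\chi_k\|_\infty. \tag{4.1}$$
Given a block of observations, let $\hat M_k(t)$ be the average of $\chi_k(\gamma_t^{-1}X_i)$ over the block. Let $\hat A_k(t)$ be the matrix with columns $n^{1/4}(\hat M_k(t)-\hat M_k(t+n^{-1/4}e_j))$, where $e_1,\dots,e_d$ are the unit vectors.

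**Lemma 4.2.** *There is a $\sqrt n$-consistent estimator of $\theta$.*

*Proof.* Divide the sample into three nearly equal parts. Compute the consistent estimator $t_0$ from the first part, and $\hat A_k(t_0)$ from the second. For each $k$ we have $\hat A_k(t_0)\to A_k$ in probability, because $M_k$ is continuously differentiable and the sampling error is $O_P(n^{-1/4})$.

Let $\hat k$ be the least $k\le n$ with $\|\hat A_k(t_0)-\mathrm{Id}\|\le1/8$, and put $\hat k=1$ if there is none. By Lemma 4.1 with $B=I^{-1}$, some $k_0$ has $\|A_{k_0}-\mathrm{Id}\|<1/8$. So with probability tending to one, $\hat k$ lies in the finite set
$$\mathcal K=\{k\le k_0:\ \|A_k-\mathrm{Id}\|\le1/5\}.$$
There are $b,\eta>0$ such that every $k\in\mathcal K$ satisfies $\|\chi_k\|_\infty\le b$ and
$$|t+M_k(t)-\theta|\le|t-\theta|/4\quad\text{for }|t-\theta|\le\eta. \tag{4.2}$$

Put $R=[\log_2n]-3$. From the third part take disjoint blocks of sizes $2^r$, $R/2<r\le R$. Starting at $t_0$, apply the update $t\mapsto t+\hat M_{\hat k}(t)$ once with each block, in increasing order of size.

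Let $Z_r$ be the value of $\hat M_{\hat k}-M_{\hat k}$ at step $r$. Each block is independent of the past, so $E|Z_r|1\{\hat k\in\mathcal K\}\le b2^{-r/2}$. Hence, with probability tending to one, $\hat k\in\mathcal K$ and $|t_0-\theta|+\sum|Z_r|\le\eta$. On this event (4.2) keeps all iterates within $\eta$ of $\theta$, and the final error is at most
$$4^{-R/2}\eta+\sum_r4^{r-R}|Z_r|=O_P(2^{-R/2})=O_P(n^{-1/2}).\qquad ∎$$

**Lemma 4.3.** *There are estimators $T_n$ such that, for all $\theta$ and $f$,*
$$T_n=\theta+I^{-1}\frac1n\sum_{i=1}^n\psi(\varepsilon_i)+o_P(n^{-1/2}). \tag{4.3}$$

*Proof.* From the first quarter of the sample compute $t=\theta+O_P(n^{-1/2})$ by Lemma 4.2. From the second quarter compute $\hat A_k=\hat A_k(t)$ and the average $\hat V_k$ of $|\chi_k(\gamma_t^{-1}X_i)|^2$.

Let $m_n$ be the largest $m\le\log n$ with $\max_{k\le m}\|\chi_k\|_\infty\le\log n$, so that $m_n\to\infty$. By (2.2), (4.1) and Chebyshev's inequality, uniformly in $k\le m_n$,
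$$\hat V_k=\|\chi_k\|_f^2+o_P(1),\qquad\|\hat A_k-A_k\|\le o_P(1)(1+\|\chi_k\|_f). \tag{4.4}$$
Let $\hat k$ minimize $\hat V_k-2\operatorname{tr}\hat A_k$ over $k\le m_n$, and put $\chi=\chi_{\hat k}$ and $\hat A=\hat A_{\hat k}$. Note that
$$\|\chi_k\|_f^2-2\operatorname{tr}A_k=\|\chi_k-\psi\|_f^2-\|\psi\|_f^2.$$
Hence, for every fixed $k$, (4.4) yields
$$\|\chi-\psi\|_f^2\le\|\chi_k-\psi\|_f^2+o_P(1)(1+\|\chi-\psi\|_f).$$
By Lemma 4.1, $\|\chi-\psi\|_f\to0$ in probability, and then $\hat A\to I$ in probability by (4.4).

Let $T_n'=t+\hat A^{-1}\hat M_{\hat k}(t)$, where $\hat M_{\hat k}$ is now computed from the second half of the sample. Put $T_n'=t$ if $\hat A$ is singular. Given the first half, the variables $\chi(\gamma_t^{-1}X_i)-\psi(\varepsilon_i)$ of the second half are i.i.d. By (4.1), their mean is $I(\theta-t)+o_P(n^{-1/2})$. With $V=U_t^{-1}U_\theta$, their root mean square is
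$$\|\chi\,V\sqrt f-V(\psi\sqrt f)\|_2\le\|\chi\|_\infty\|V\sqrt f-\sqrt f\|_2+\|\chi-\psi\|_f+\|\psi\sqrt f-V(\psi\sqrt f)\|_2.$$
This is $o_P(1)$ by (b.ii). So $T_n'$ satisfies (4.3) with the average taken over the second half. Exchange the two halves and average the two estimators. ∎

Theorem 3.1 and Lemma 4.3 together give our main result.

**Theorem 4.1.** *Given conditions (a) and (b), the model is adaptive if and only if $\theta$ has a consistent estimator and there is a symmetrization. In that case $K_0$ is a symmetrization, and the estimators may be chosen to satisfy (4.3).*

The use of estimated scores in tests of exact level goes back to Hájek (1962). It is now available in every adaptive model of our kind.

**Consequence 4.1.** *Assume (a), (b) and adaptivity. Let $\theta_0\in\mathbb R^d$, $a\neq0$ and $0<\alpha<1$. There are tests of $\theta=\theta_0$ with level at most $\alpha$ for every $n$ and every $f\in\mathcal F$, whose power at $(\theta_0+h/\sqrt n,f)$ tends to*
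$$P\{N(0,1)>z_\alpha-a\cdot h/\sigma\},\qquad\sigma^2=a^TI(\theta_0,f)^{-1}a.$$
*Here $z_\alpha$ is the upper $\alpha$-point of $N(0,1)$. This is the limiting power of the efficient one-sided Wald test for known $f$.*

*Proof.* Put $\varepsilon_i=\gamma_{\theta_0}^{-1}X_i$. Under the hypothesis, and given all the $S(\varepsilon_i)$, these residuals are independent with laws $K_0(\varepsilon_i,\cdot)$, whatever $f$ is. With $T_n$ as in (4.3), reject when $W_n=\sqrt n\,a\cdot(T_n-\theta_0)$ exceeds its conditional $(1-\alpha)$-quantile. This test has level at most $\alpha$.

By (4.3), $W_n=n^{-1/2}\sum a^TI^{-1}\psi(\varepsilon_i)+o_P(1)$. The summands are conditionally centred by Theorem 3.1. By the strong law, the average of their conditional variances tends to $\sigma^2$, and the conditional Lindeberg condition holds a.s. So the conditional quantile tends to $\sigma z_\alpha$ in probability. Condition (a.ii) implies local asymptotic normality, and contiguity and Le Cam's third lemma give the stated power. ∎

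## 5. The Adaptive Location and Regression Models

We first show that, for a class closed under dilations, the centring constants in (3.4) are of no help.

**Lemma 5.1.** *In the location model, let $\mathcal F\subset\mathcal D$ be convex and closed under dilations. Then (3.4) implies (3.5).*

*Proof.* Here $\omega$ does not depend on $\theta$. It is smooth in $t$, because the $t$-derivatives of the integrands in (3.3) and in $I(f_t)$ are locally dominated by a multiple of $\sum(|\nabla f_i|+|\nabla f_i|^2/f_i)$. By Lemma 3.2, each component of $\omega$ is a closed 1-form on a dense open subset of the simplex. By continuity it is closed on the whole open simplex, so its integral around every loop vanishes.

At a density $q$, and in a direction $\beta=\sum\tau_if_i$, the Cauchy–Schwarz inequality gives
$$|\omega|\le\|I(q)^{-1}\|^{1/2}\Bigl(\int\beta^2/q\Bigr)^{1/2}. \tag{5.1}$$
For a unit vector $v$, integrate $\arctan(v\cdot x/r)\,(v\cdot\psi_q)\,q$ by parts. This gives $(2r)^{-1}\int_{|x|\le r}q\le\frac\pi2(v^TI(q)v)^{1/2}$. Thus, for every $r>0$,
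$$\|I(q)^{-1}\|^{1/2}\le\pi r\Big/\int_{|x|\le r}q. \tag{5.2}$$

Take $f,g\in\mathcal F$, and choose $r$ so that both give mass at least $1/2$ to $\{|x|\le r\}$. Put
$$f_t=(1-t)f+tg,\qquad h=\sigma^{-d}f(\cdot/\sigma),\qquad q_{s,t}=(1-s)f_t+sh.$$
For $s\le1/2$, using (5.2) with the radii $r$ and $\sigma r$ gives
$$\|I(q_{s,t})^{-1}\|^{1/2}\le4\pi r\min(1,\sigma/s).$$

Integrate $\omega$ around the rectangle $s_0\le s\le1/2$, $t_1\le t\le t_2$, where $s_0>0$ and $0<t_1<t_2<1$. On the sides $t=t_1,t_2$ we have $\int\beta^2/q\le2/s$. By (5.1), they contribute at most
$$C\int_0^{1/2}\min(1,\sigma/s)\,s^{-1/2}\,ds=O(\sqrt\sigma).$$
On the other two sides $\int\beta^2/q\le1/(t(1-t))$. So the side $s=1/2$ contributes $O(\sigma)$, and the integrand on the side $s=s_0$ is bounded uniformly in $s_0$.

Let $s_0\to0$ with $\sigma$ fixed. Then $I(q_{s_0,t})\to I(f_t)$, by convexity and Fatou's lemma. Also $\int\psi_{q_{s_0,t}}(g-f)\to\int\psi_{f_t}(g-f)$, by dominated convergence. Therefore
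$$\int_{t_1}^{t_2}I(f_t)^{-1}\Bigl(\int\psi_{f_t}(g-f)\Bigr)dt=O(\sqrt\sigma).$$
Letting $\sigma\to0$ shows that the left side is zero. Its integrand is continuous and $t_1,t_2$ are arbitrary, so (3.5) follows. ∎

Next we show that $K_0$ inherits the invariances of $\mathcal F$. Write $K_0(x)$ for the law $K_0(x,\cdot)$, and $AK_0(x)$ for its image under a map $A$.

**Lemma 5.2.** *Let a locally compact second countable group $G$ have a Borel action on $\mathcal X$ that preserves null sets and the class $\mathcal F$. There is a Borel set $D_0\subset D$, with $D\setminus D_0$ null, such that*

(i) *$K_0(Ax)=AK_0(x)$ whenever $A\in G$ and $x,Ax\in D_0$;*

(ii) *for $x\in D_0$, the law $K_0(x)$ is carried by $\{y\in D_0:K_0(y)=K_0(x)\}$.*

*The set $D_0$ may be chosen to avoid any given null set.*

*Proof.* A fixed $A\in G$ permutes the ratios $f/(f+g)$. By Lemma A it preserves $D$ and the $\sigma$-field of $S$, up to null sets. Hence $(K_0\phi)\circ A$ is a version of $E_f(\phi\circ A\mid S)$ for every $f$. It follows that $K_0(Ax)=AK_0(x)$ for a.e. $x\in D$.

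By Fubini's theorem, for a.e. $x\in D$ this identity holds for Haar-almost every $A$. Let $D_1$ be the set of such $x$, with the given null set removed. If $x,Bx\in D_1$, then for almost every $A$,
$$AK_0(Bx)=K_0(ABx)=ABK_0(x).$$
So (i) holds on $D_1$.

Define $D_{j+1}$ as the set of $x\in D_j$ for which $K_0(x)$ is carried by $\{y\in D_j:S(y)=S(x)\}$. Since $K_0$ is a conditional distribution given $S$, each step removes a null set. Take $D_0=\bigcap_jD_j$. ∎

**Theorem 5.1.** *Let $\mathcal F\subset\mathcal D$ be convex and closed under the maps $x\mapsto\sigma Rx$, $\sigma>0$, $R\in SO(d)$. For the location model the following are equivalent:*

(i) *(3.4) holds for some estimators $T_n$ and some constants $c_n(f)$;*

(ii) *the model is adaptive;*

(iii) *$\mathcal F$ satisfies (1.5).*

*Proof.* Clearly (ii) implies (i).

Assume (i). By Lemma 5.1 and Theorem 3.1, $K_0$ is a symmetrization. Take $D_0$ from Lemma 5.2, with $G$ the group of the maps $\sigma R$ and with $0\notin D_0$. We use repeatedly that a probability law on $\mathbb R^d\setminus\{0\}$ cannot be invariant under $\sigma R$ unless $\sigma=1$.

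*The case $d=1$.* Call $x,y\in D_0$ equivalent if $K_0(x)=K_0(y)$. By Lemma 5.2(i), equivalent points of the same sign coincide. Suppose that $x>0>y$ are equivalent, and that so are $\sigma x$ and $\sigma'y$ for some $\sigma,\sigma'>0$. Then $\sigma K_0(x)=\sigma'K_0(x)$, so $\sigma=\sigma'$. Thus $-y/x$ has the same value $c$ for all such pairs. If there are no such pairs, put $c=1$.

Let $\phi$ be bounded, with $\phi(-cx)=\phi(x)$ for $x>0$. By Lemma 5.2(ii), $K_0\phi=\phi$ on $D_0$. So (1.3) gives
$$0=\int\phi f'=\int_0^\infty\phi(x)\bigl(f'(x)+cf'(-cx)\bigr)dx. \tag{5.3}$$
Hence $f(x)-f(-cx)$ is constant on $(0,\infty)$. Being integrable, it is zero.

For $d\ge2$, the group $G$ is transitive on $\mathbb R^d\setminus\{0\}$. For $x\in D_0$ let
$$H_x=\{A\in G:AK_0(x)=K_0(x)\}.$$
This is a closed subgroup of $SO(d)$. By Lemma 5.2(i), it contains all rotations fixing $x$, and $H_{Ax}=AH_xA^{-1}$ when $Ax\in D_0$. By Lemma 5.2(ii), $K_0(x)$ is carried by the orbit $H_xx$. It is therefore the unique $H_x$-invariant law on that orbit.

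*The case $d=2$.* Here $G$ is abelian, so $H_x=H$ does not depend on $x$. By the first equation in (1.3), each $f$ is a mixture of the laws $K_0(x)$, and so it is $H$-invariant. If $H$ were trivial, the second equation would give $\nabla f=0$. Hence $H$ contains the rotation by $2\pi/m$ for some $m\ge2$.

*The case $d\ge3$.* Suppose that $H_xx$ contains a point at an angle $\alpha\in(0,\pi)$ from $x$. Rotating about $x$, we see that it contains all points of its sphere at angle $\alpha$ from $x$. Applying $H_x$, we see that the same holds about any point of the orbit. Two such steps reach every point in a cap of fixed positive radius, so the orbit is the whole sphere. By conjugacy this holds for all $x\in D_0$. Then every $f$ is spherically symmetric, and in particular even.

Otherwise $H_xx\subset\{x,-x\}$ for all $x\in D_0$. Then $\int\phi\nabla f=0$ for all bounded even $\phi$. So $f(x)-f(-x)$ has zero gradient, and it vanishes. This proves (iii).

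Now assume (iii). For $d=1$ put
$$K(x,\cdot)=K(-cx,\cdot)=(\delta_x+c\,\delta_{-cx})/(1+c),\qquad x\ge0.$$
The change of variables used in (5.3) verifies both equations in (1.3). Let $\chi(x)=\arctan x$ for $x\ge0$, and $\chi(x)=c^{-1}\arctan(x/c)$ for $x<0$. This function is bounded, continuous and strictly increasing, and $\int\chi f=0$. So the root $t$ of $\sum\chi(X_i-t)=0$ is consistent.

For $d\ge2$, all $f$ are invariant under a finite group of orthogonal maps that fixes no nonzero vector. Let $K$ average over this group. The vector $\int(K\phi)\nabla f$ is fixed by the group, so it is zero, and $K$ is a symmetrization. With $\varrho(x)=(1+|x|^2)^{1/2}$, the strictly convex function $E(\varrho(X-t)-\varrho(X))$ has its minimum at $t=\theta$, by the same invariance. Its empirical minimizer is consistent. In both cases Theorem 4.1 gives (ii). ∎

**Consequence 5.1.** *Let $\mathcal F\subset\mathcal D$ be convex and closed under all nonsingular linear maps. In every dimension, (3.4) can be achieved in the location model if and only if $f(-x)=f(x)$ for all $f\in\mathcal F$.*

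*Proof.* Only necessity for $d\le2$ remains. For $d=1$, apply (1.5) to $f$ and to its reflection. This gives $f(c^2x)=f(x)$ for $x>0$, and integrability forces $c=1$.

For $d=2$, each $f$ is invariant under all conjugates of the rotation by $2\pi/m$. If $m\ge3$, these include matrices $B_j$ with $\|B_j\|\to\infty$. Any limit point $B\ne0$ of $B_j/\|B_j\|$ would satisfy $B\varepsilon=0$ a.s., which is impossible. So $m=2$. ∎

For closed classes, with no invariance assumed, the consistency condition can be made explicit.

**Consequence 5.2.** *Let $\mathcal F$ be convex and closed in $\mathcal D$ for the $L^1$ distance. The location model is adaptive if and only if it has a symmetrization and no member of $\mathcal F$ is a nonzero translate of another.*

*Proof.* By Theorem 4.1, it suffices to construct a consistent estimator from the last condition. Let $\mathcal M_j$ consist of the laws with densities $f(\cdot-\theta)$, where $f\in\mathcal F$, $|\theta|\le j$ and $\operatorname{tr}I(f)\le j$. By Rellich's theorem and tightness, a weakly convergent sequence of probability densities with $\operatorname{tr}I\le j$ converges in $L^1$, and its limit obeys the same bound. So $\mathcal M_j$ is weakly closed. Since $\theta$ is identifiable, it is a continuous function on $\mathcal M_j$.

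Fix a sequence in each $\mathcal M_j$ that is dense for the Kolmogorov distance. Take the least $j$ whose sequence has a member within $n^{-1/4}$ of the empirical law, and report the $\theta$ of the first such member. Report $0$ if there is none. With probability tending to one, $j$ is the least index for which $\mathcal M_j$ contains the true law. Consistency follows from continuity. ∎

We turn to the regression model $Y=\theta\cdot Z+\varepsilon$. The covariate $Z$ has a known law $\mu$ on $\mathbb R^d$, with finite first moment and not carried by a proper linear subspace. The members of $\mathcal F$ are conditional densities $f(z,e)$ of $\varepsilon$ given $Z=z$. We assume that $f(z,\cdot)$ has finite Fisher information for almost every $z$, and that $\int|z|^2I(f(z,\cdot))\,d\mu<\infty$.

Let $\nu$ be the product of $\mu$ and Lebesgue measure, and put $\gamma_\theta(z,e)=(z,e+\theta\cdot z)$. Then (a) and (b) hold for convex $\mathcal F$, with $\psi=-z\,\partial_ef/f$.

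**Theorem 5.2.** *In this regression model, let $\mathcal F$ be convex and closed under the maps $e\mapsto a+be$, $a\in\mathbb R$, $b>0$. The model is adaptive if and only if there is a Borel function $W=w(Z)$ such that $E(Z\mid W)=0$ and, under every $f\in\mathcal F$, $Z$ and $\varepsilon$ are conditionally independent given $W$.*

Thus the design must be a centred randomization within strata.

*Proof.* Suppose that the model is adaptive, and apply Lemma 5.2 to the group of the maps $(z,e)\mapsto(z,a+be)$. For $(z,e)\in D_0$, the law $K_0(z,e)$ is invariant under dilations of the second coordinate about $e$. It therefore has the form $k\otimes\delta_e$. By equivariance under translations, $k=k(z)$ does not depend on $e$. Averaging over $e$ under a fixed member of $\mathcal F$ gives a Borel version of $k$. Put $W=k(Z)$, a statistic with values in the standard Borel space of laws on $\mathbb R^d$.

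Draw $(Z,\varepsilon)$ from $f$, and then draw $Z^*$ from $k(Z)$. By (1.3), $(Z^*,\varepsilon)$ again has density $f$. By Lemma 5.2(ii), $k(Z^*)=k(Z)$ a.s. Hence the conditional law of $Z$ given $(W,\varepsilon)$ is $W$, which proves the conditional independence.

Consequently $f(Z,\cdot)$ is a function of $W$, and $\psi=Z\beta(W,\varepsilon)$ with $\beta=-\partial_ef/f$. The kernel $K_0$ fixes every function of $(W,\varepsilon)$, so (1.3) gives
$$0=E(\psi\mid W,\varepsilon)=E(Z\mid W)\,\beta(W,\varepsilon).$$
Since $P(\beta\ne0\mid W)>0$ a.s., we obtain $E(Z\mid W)=0$.

Conversely, given $W$, let $K$ keep $\varepsilon$ and redraw $Z$ from its conditional law given $W$. Then $K\phi=E_f(\phi\mid W,\varepsilon)$ and $E(\psi\mid W,\varepsilon)=0$, so $K$ is a symmetrization. With $\varrho$ as before, $E(\varrho(Y-t\cdot Z)-\varrho(Y))$ is strictly convex in $t$. Its gradient at $\theta$ is $-E\,Z\varrho'(\varepsilon)=0$. Its empirical minimizer is therefore consistent, and Theorem 4.1 applies. ∎

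*Remark 5.1.* On the line, Theorem 3.1 can be stated in terms of the function $J$ of (1.1). A convex class satisfies Stein's condition for location if and only if, for each member, the map $y\mapsto S(Q(y))$ sends the measures $J^+(y)\,dy$ and $J^-(y)\,dy$ to the same measure. For symmetric densities this is achieved by pairing $y$ with $1-y$.

*Remark 5.2.* Convexity cannot be dropped from Theorem 5.1. Translate the Gumbel density so that $\int x\psi_f^2f=0$, and let $\mathcal F$ consist of its dilations. The location and scale scores are then orthogonal, and the maximum likelihood estimator satisfies (1.2). But this density is analytic and asymmetric, so it does not satisfy (1.5).

Nor can the rotations be dropped. Let $h$ be the gauge of any convex body with the origin in its interior. Let $\mathcal F$ consist of the densities $\varphi(h(x))\in\mathcal D$ with $\varphi$ continuously differentiable and strictly decreasing. The gradient $\nabla h$ is homogeneous of degree zero, and $\int_{h\le1}\nabla h=-\int\nabla(1-h)_+=0$. So redrawing $\varepsilon$ given $h(\varepsilon)$ is a symmetrization. The mode $\theta$ can be estimated consistently, and the model is adaptive by Theorem 4.1.

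*Remark 5.3.* The closest earlier results known to us go in the opposite direction. They start from a sufficient statistic for the nuisance parameter (Lindsay, 1982; van der Vaart, 1988), or from invariance or ancillarity (Bickel, Klaassen, Ritov and Wellner, 1993; Hallin and Werker, 2003; Hallin, Werker and Zhou, 2026), and derive efficient scores and procedures. Theorem 3.1 derives the conditioning structure from adaptivity alone, with no completeness assumption. Klaassen (1987) gave necessary and sufficient conditions for efficient estimation in terms of the existence of estimators of the influence function, whereas (1.3) is a property of the class itself. Orthogonality of the location parameter in the two-piece families of Fechner (1897) is known; cf. Jones and Anaya-Izquierdo (2011).

*Remark 5.4.* Several of our tools are borrowed. For $c_n\equiv0$, the necessity of (3.5) is essentially classical (cf. Stein, 1956; Bahadur, 1964; Fabian and Hannan, 1982). The exchange of half-samples in Lemma 4.3 follows Schick (1986) and Klaassen (1987). The criterion minimized there is a difference version of the one used by Cox (1985) and Hyvärinen (2005). All our limit statements are pointwise in $f$, as in Stone (1975).

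## References

1. Bahadur, R.R.: Sufficiency and statistical decision functions. Ann. Math. Statist. **25**, 423–462 (1954)
2. Bahadur, R.R.: On Fisher's bound for asymptotic variances. Ann. Math. Statist. **35**, 1545–1552 (1964)
3. Beran, R.: Asymptotically efficient adaptive rank estimates in location models. Ann. Statist. **2**, 63–74 (1974)
4. Bickel, P.J.: On adaptive estimation. Ann. Statist. **10**, 647–671 (1982)
5. Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A.: Efficient and Adaptive Estimation for Semiparametric Models. Baltimore: Johns Hopkins University Press 1993
6. Cox, D.D.: A penalty method for nonparametric estimation of the logarithmic derivative of a density function. Ann. Inst. Statist. Math. **37**, 271–288 (1985)
7. Csörgő, M., Révész, P.: A nearest neighbour-estimator for the score function. Probab. Theory Relat. Fields **71**, 293–305 (1986)
8. Fabian, V., Hannan, J.: On estimation and adaptive estimation for locally asymptotically normal families. Z. Wahrsch. Verw. Gebiete **59**, 459–478 (1982)
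9. Fechner, G.T.: Kollektivmasslehre. Leipzig: Engelmann 1897
10. Gupta, S., Lee, J.C.H., Price, E.: Finite-sample symmetric mean estimation with Fisher information rate. Conference on Learning Theory (2023); arXiv:2306.16573
11. Hájek, J.: Asymptotically most powerful rank-order tests. Ann. Math. Statist. **33**, 1124–1147 (1962)
12. Hallin, M., Werker, B.J.M.: Semi-parametric efficiency, distribution-freeness and invariance. Bernoulli **9**, 137–165 (2003)
13. Hallin, M., Werker, B.J.M., Zhou, B.: Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273 (2026)
14. Halmos, P.R., Savage, L.J.: Application of the Radon–Nikodym theorem to the theory of sufficient statistics. Ann. Math. Statist. **20**, 225–241 (1949)
15. Hyvärinen, A.: Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res. **6**, 695–709 (2005)
16. Jones, M.C., Anaya-Izquierdo, K.: On parameter orthogonality in symmetric and skew models. J. Statist. Plann. Inference **141**, 758–770 (2011)
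17. Klaassen, C.A.J.: Consistent estimation of the influence function of locally asymptotically linear estimators. Ann. Statist. **15**, 1548–1562 (1987)
18. Lindsay, B.: Conditional score functions: some optimality results. Biometrika **69**, 503–512 (1982)
19. Schick, A.: On asymptotically efficient estimation in semiparametric models. Ann. Statist. **14**, 1139–1151 (1986)
20. Stein, C.: Efficient nonparametric testing and estimation. Proc. Third Berkeley Symp. Math. Statist. Probab. **1**, 187–195 (1956)
21. Stone, C.J.: Adaptive maximum likelihood estimators of a location parameter. Ann. Statist. **3**, 267–284 (1975)
22. van der Vaart, A.W.: Estimating a real parameter in a class of semiparametric models. Ann. Statist. **16**, 1450–1474 (1988)
23. van der Vaart, A.W., Wellner, J.A.: Stein 1956: Efficient nonparametric testing and estimation. Ann. Statist. **49**, 1836–1849 (2021)
24. Wang, Q., Gao, C.: Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749 (2026)
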